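\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[utf8]{inputenc}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\Leb}{Leb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Telling Apart the Two Heteroscedastic Noises\\ of an Observed Unimodal Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unimodal map is perturbed by one bounded heteroscedastic noise and observed through another. We ask whether the observations determine the map and the two noises when all three are unknown. We assume that the two extreme perturbations of the map are unimodal, and that the support of the observation moves monotonically with the state. Among $C^1$ models whose noise densities are bounded away from zero on their supports, the law of three consecutive observations determines the map, both amplitudes and both noise laws, whatever the sizes of the noises. The shape of the observational noise may also depend on the state, provided a turning point is not accessible in one step from every state. For uniform dynamical noise of constant amplitude this condition is necessary. When the dynamical noise is small, we obtain identification from five observations, with no smoothness and with no density for the observational noise.
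\end{abstract}

\section{Introduction}
A measured time series fluctuates for two reasons: the system is subject to random shocks, and the instrument is imprecise. The shocks are carried forward by the dynamics, while the measurement errors should be filtered out. To run a filter one must know how much of the fluctuation is of each kind.

Lillo, Marmi, Tanzi and Vaienti \cite{LMTV}, continuing the study of a model of bank leverage \cite{LLMSV}, considered the system
\begin{equation}\label{model}
X_{n+1}=T(X_n)+\sigma(X_n)\eta_n,\qquad Z_n=X_n+s(X_n)\epsilon_n .
\end{equation}
Here $T$ is unimodal, the noises are bounded, and only $Z_n$ is observed. Under a condition comparing the two noises, they proved that the filter forgets its initial guess. That filter takes as inputs $T$, $\sigma$, $s$ and the laws of $\eta_n$ and $\epsilon_n$. We ask whether these five inputs can themselves be read from the observations. \emph{Could a different map, with the noise shared differently between system and instrument, produce the same observed process?}

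The general identification results we know of do not settle this. Gassiat, Le Corff and Leh\'ericy \cite{GLL} identify a hidden chain from two observations under an arbitrary additive noise, but the noise must be independent of the state, so $s$ is constant. Hu and Schennach \cite{HS} and Hu and Shum \cite{HSh} allow state-dependent errors, but they require injective operators. This fails in the simplest instance of \eqref{model}, where neither the Markov operator nor its adjoint is injective (Remark \ref{noninj}).

The closest work in spirit is that of D'Haultf{\oe}uille and F\'evrier \cite{DF}. They identify a mixture from conditionally independent measurements whose supports all move monotonically with the latent variable. In \eqref{model}, given $X_0$, only $Z_0$ has this property. The support of $Z_1$ is folded by the map, and that of $Z_{-1}$ can be disconnected. Recovery of a state-dependent dynamical noise has also been studied numerically in \cite{Be}.

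We prove three results, under the standing Assumptions UM and OW stated below.

First, suppose that the coefficients are $C^1$ and that the noises have \emph{sharp edges}: their densities are $C^1$ and positive up to the ends of their supports. Within this class, the law of $(Z_{-1},Z_0,Z_1)$ determines all five inputs, with no restriction on the size of either noise (Theorem \ref{main}). The idea is that a function of $Z_0$ which cannot be predicted from $Z_{-1}$ and $Z_1$ sees only the observational noise, and that these functions characterize it.

Second, we let the shape of the noises depend on the state. Identification persists if a turning point is not accessible in one step from every state (Theorem \ref{main} again). The fold makes some such condition necessary. For uniform dynamical noise of constant amplitude our condition is the exact threshold, and beyond it even the variance of the measurement error is undetermined (Theorem \ref{sharp}).

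Third, for small dynamical noise we remove all smoothness and all conditions at the edges. This allows the bump densities of \cite{LMTV} and singular observational noises. Five observations then determine the model, and the \emph{support} of the law of four determines $T$, $\sigma$ and $s$ (Theorem \ref{rough}).

Unbounded noises are not treated, nor is large dynamical noise when the edges are not sharp. We prove no rate of estimation.\\

{\bf Plan of the paper.} The rest of the introduction defines the model. Section \ref{S2} treats sharp edges and Section \ref{S3} the threshold. Section \ref{S4} treats noises of arbitrary shape and ends with a consistent estimator of $s$. The Appendix checks the assumptions for small perturbations of chaotic maps.

\subsection{The dynamical noise}
We scale $\eta_n$ and $\epsilon_n$ so that their laws have support $[-1,1]$, and we allow these laws to depend on $X_n$. Put
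\[
T_\pm=T\pm\sigma,\qquad F(x)=[T_-(x),T_+(x)].
\]
The state space $M=[a,b]$ is one of the unknowns.\\

{\bf Assumption UM.} The maps $T_-<T_+$ are continuous from $M$ to $M$. There are $c_\pm\in(a,b)$ such that $T_\pm$ is strictly increasing on $[a,c_\pm]$ and strictly decreasing on $[c_\pm,b]$. The chain has a bounded transition density $p(x,y)$, which is continuous and positive on the band $\{T_-(x)<y<T_+(x)\}$ and zero elsewhere. It is run under a stationary probability $\mu$ whose support is $M$.\\

We write
\[
Pf(x)=\int p(x,y)f(y)\,dy,\qquad \cL f(y)=\int f(x)p(x,y)\,dx .
\]
Each horizontal or vertical line meets the edges of the band in finitely many points. By dominated convergence, $Pf$ and $\cL f$ are therefore continuous for bounded Borel $f$. In particular the density $h=\cL h$ of $\mu$ is bounded and continuous.

Since $\mu$ has full support, $\min T_-=a$ and $\max T_+=b$. For $y\in(a,b)$, the nonempty open sets $\{T_+>y\}$ and $\{T_-<y\}$ cover $M$, so they intersect. Hence $h>0$ on $(a,b)$, and every point of $M$ lies in some $F(x)$. The chain is ergodic: if $P1_A=1_A$ almost everywhere, the continuous function $P1_A$ takes only the values $0$ and $1$, and is constant.

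The points accessible in one step from every state form the open interval
\[
N=\{y:\ p(x,y)>0\text{ for all }x\in M\}=(\max T_-,\ \min T_+).
\]
It is empty unless the dynamical noise is large. Notice that $M\setminus N=T_-(M)\cup T_+(M)$, and that this set contains $a$ and $b$.

\subsection{The observational noise}
{\bf Assumption OW.} Given the chain, the $Z_n$ are independent with laws $G_{X_n}$, and $x\mapsto G_x$ is weakly continuous. The support of $G_x$ is the \emph{window}
\[
W(x)=[\ell(x),r(x)],\qquad \ell(x)=x-s(x),\quad r(x)=x+s(x),
\]
where $s$ is continuous and positive, and $\ell$ and $r$ are strictly increasing.\\

The monotonicity holds whenever $s$ has Lipschitz constant less than one. The windows may be much longer than $M$. A state is the midpoint of its window, which fixes the coordinate on the hidden space. The noise need not be centered.

A \emph{model} is a triple $(M,P,G)$ satisfying UM and OW. Its observational noise has \emph{fixed shape} if $G_x$ is the law of $x+s(x)\epsilon$ for a single random variable $\epsilon$, as in \cite{LMTV}. Objects of a second model carry a tilde. If two models coincide, so do $T=(T_++T_-)/2$, $\sigma=(T_+-T_-)/2$, $s$ and the laws of both noises.

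The support of $Z_0$ is $Y=[\ell(a),r(b)]$. For bounded Borel $\varphi$ on $Y$ we put $G\varphi(x)=\int\varphi\,dG_x$, and $\ker G$ is the space of such $\varphi$ with $G\varphi\equiv0$.

\section{Noises with sharp edges: three observations}\label{S2}
In this section we add the following hypothesis.\\

{\bf Assumption SE.} The functions $T_\pm$ and $s$ are $C^1$ on $M$, the derivative $T_\pm'$ vanishes only at $c_\pm$, and $|s'|<1$. The law $G_x$ has a density $g(x,\cdot)$. Inside their bands, $p$ and $g$ agree with functions $\bar p,\bar g\in C^1(\R^2)$ which are positive on the closed bands $\{y\in F(x)\}$ and $\{z\in W(x)\}$ respectively.\\

For \eqref{model} with i.i.d.\ noises, the condition on $p$ and $g$ holds when both noise densities are $C^1$ and positive on $[-1,1]$. Uniform and truncated Gaussian laws are examples. These are the bounded-below densities of \cite[Section 2]{LMTV}, with $C^1$ regularity added.

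\subsection{The kernel of the observation operator}
We first solve $G\varphi=u$ by the method of steps for delay equations.

\begin{lemma}\label{cont}
Let $x_0\in M$ and $u\in C^1(M)$. Let $\varphi$ be bounded and Borel on $W(x_0)$, with $\int\varphi\,dG_{x_0}=u(x_0)$. Then $\varphi$ has a bounded Borel extension to $Y$ such that $G\varphi=u$.
\end{lemma}
\begin{proof}
For bounded $\varphi$ the function $G\varphi$ is Lipschitz, and almost everywhere
\begin{equation}\label{delay}
(G\varphi)'(x)=r'(x)\bar g(x,r(x))\varphi(r(x))-\ell'(x)\bar g(x,\ell(x))\varphi(\ell(x))+\int_{\ell(x)}^{r(x)}\partial_x\bar g(x,z)\varphi(z)\,dz .
\end{equation}
Suppose that $\varphi$ has been defined on $[\ell(x_0),r(x_1)]$, with $G\varphi=u$ on $[x_0,x_1]$. Let $0<\tau\le\min s$ and $x_2=\min(x_1+\tau,b)$. For $x\in(x_1,x_2]$, set the right side of \eqref{delay} equal to $u'(x)$ and solve for $\varphi(r(x))$, whose coefficient is bounded away from zero.

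This is a fixed point equation for $\varphi$ on $(r(x_1),r(x_2)]$. Since $\ell(x_2)\le r(x_1)$, the unknown values enter the other side only through an integral over an interval of length at most $2\tau$. For small $\tau$, independent of $x_1$, the equation is thus a contraction in the supremum norm. Its solution satisfies $G\varphi=u$ on $[x_0,x_2]$. We reach $b$ in finitely many steps. The extension to the left is obtained in the same way, solving for $\varphi(\ell(x))$.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Every $u\in C^1(M)$ has the form $G\varphi$. If $u=0$ on $[a,y]$, one can take $\varphi=0$ on $[\ell(a),r(y)]$.
\item[(ii)] If a probability $\nu$ is carried by $W(x)$ and annihilates $\ker G$, then $\nu=G_x$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), start from a constant on one window. In the second case, start from $0$ on $W(y)$ and set $\varphi=0$ to the left of that window. For (ii), let $\varphi$ be bounded and Borel on $W(x)$. The function $\varphi-\int\varphi\,dG_x$ extends to an element of $\ker G$, so $\int\varphi\,d\nu=\int\varphi\,dG_x$.
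\end{proof}

Part (ii) is a continuous counterpart of the use of minimal-span bases for linear codes \cite{KS}.

\subsection{Unpredictable functions}
The law of three observations determines the space
\[
\cK=\{\varphi\text{ bounded Borel on }Y:\ \E[\varphi(Z_0)\mid Z_{-1},Z_1]=0\}.
\]
By conditional independence, $\ker G\subset\cK$. The next lemma is a partial converse.

\begin{lemma}\label{unpred}
If $\varphi\in\cK$, then $G\varphi=0$ on $M\setminus N$. If $c_-\notin N$ or $c_+\notin N$, then $\cK=\ker G$.
\end{lemma}
\begin{proof}
Put $\theta=G\varphi$, which is continuous. By Corollary \ref{cor}(i), $\E[u(X_{-1})\theta(X_0)v(X_1)]=0$ for all $u,v\in C^1(M)$. Since $h>0$ on $(a,b)$ and the following integral is continuous in $(t,y)$, we obtain
\begin{equation}\label{PtP}
\int_{T_-(t)}^{T_+(t)}\bar p(t,x)\,\theta(x)\,p(x,y)\,dx=0\qquad(t\in M,\ y\in\R).
\end{equation}

\emph{Outside $N$.} Fix $t\in(a,b)\setminus\{c_-,c_+\}$ and put $x_\pm=T_\pm(t)$. If $y$ is not an endpoint of $F(x_-)$ or $F(x_+)$, then $p(\cdot,y)$ is continuous at $x_\pm$. We may then differentiate \eqref{PtP} in $t$:
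\[
\kappa_+\,p(x_+,y)-\kappa_-\,p(x_-,y)=-\int_{x_-}^{x_+}\partial_t\bar p(t,x)\theta(x)p(x,y)\,dx,
\qquad \kappa_\pm=T_\pm'(t)\bar p(t,x_\pm)\theta(x_\pm).
\]
The right side is continuous in $y$, whereas $p(x_\pm,\cdot)$ jumps exactly at the two endpoints of $F(x_\pm)$. If $F(x_-)\ne F(x_+)$, each interval has an endpoint which is not an endpoint of the other. Then $\kappa_\pm=0$, and so $\theta(x_\pm)=0$.

Call $x<x^*$ \emph{twins} if $F(x)=F(x^*)$. If there are no twins, continuity gives $\theta=0$ on $T_-(M)\cup T_+(M)=M\setminus N$.

Suppose that there are twins. Every pair of twins satisfies $x<\min c_\pm$ and $x^*>\max c_\pm$, and any two pairs bound nested intervals. Let
\[
D=[a,\min c_\pm]\cup[\max c_\pm,b].
\]
On each of these two intervals, $T_-$ and $T_+$ move strictly in the same direction. Each interval therefore contains at most one $t$ for which $T_-(t)$ and $T_+(t)$ are twins. Hence $\theta=0$ on $T_-(D)\cup T_+(D)$.

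Now let $t\notin D$ and take twins $x<x^*$. Then $x<t<x^*$, so $T_+(t)>T_+(x)=T_+(x^*)$. The value $T_+(t)$ is thus taken both on $[x,c_+]$ and on $[c_+,x^*]$, and one of these intervals lies in $D$. So $T_+(D)=T_+(M)$, and likewise $T_-(D)=T_-(M)$. This proves the first assertion.

\emph{Inside $N$.} Suppose that $N\neq\emptyset$ and $c_-\notin N$. Then $T_-$ is strictly monotone on $\overline N$. Let $v_0$ be the endpoint of $N$ where it is smallest. Fix $t$ and put $k(x)=\bar p(t,x)\theta(x)$.

For $v\in\overline N$, apply \eqref{PtP} with $y=T_-(v)$. We have $y<\min T_+$, and $\theta$ vanishes outside $N$. Therefore
\[
\int_{v_0}^v k(x)\,\bar p(x,T_-(v))\,dx=0 .
\]
Differentiating in $v$ and using $\bar p(v,T_-(v))>0$, we find $|k(v)|\le C\,\big|\int_{v_0}^v|k|\,\big|$. Gronwall's lemma gives $k=0$, so $\theta=0$ on $N$. If instead $c_+\notin N$, use $y=T_+(v)$ and the endpoint where $T_+$ is largest.
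\end{proof}

\subsection{Main Result}
\begin{theorem}\label{main}
Let two models satisfy UM, OW and SE, and suppose that they give the same law to $(Z_{-1},Z_0,Z_1)$. Then $M=\tilde M$ and $s=\tilde s$. The models coincide if either of the following holds:
\begin{enumerate}
\item[(a)] both observational noises have fixed shape;
\item[(b)] in the first model, $c_-\notin N$ or $c_+\notin N$.
\end{enumerate}
\end{theorem}
\begin{proof}
The two models have the same $Y$ and the same $\cK$. Steps 1--4 prove that $s=\tilde s$.

\emph{Step 1: matching the upper windows.} Let $x\in M\setminus N$ and $\tilde x\in\tilde M\setminus\tilde N$, and suppose that their windows have the same left endpoint or the same right endpoint. One window contains the other, say $W(x)\subset\tilde W(\tilde x)$. By Lemma \ref{unpred}, $G_x$ annihilates $\cK$, which contains $\ker\tilde G$. Corollary \ref{cor}(ii) gives $G_x=\tilde G_{\tilde x}$. Comparing the midpoints of the supports gives $x=\tilde x$.

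Applied at the two ends of $Y$, this yields $M=\tilde M$ and $G_b=\tilde G_b$. Put $m=\min T_+$ if $N\ne\emptyset$, and $m=a$ otherwise. Then $[m,b]$ is disjoint from $N$. The claim $s=\tilde s$ is symmetric in the two models, so in proving it we may assume $r(m)\ge\tilde r(\tilde m)$. For each $x\in[m,b]$ there is then $\tilde x\in[\tilde m,b]$ with $\tilde r(\tilde x)=r(x)$. Hence
\begin{equation}\label{top}
G_x=\tilde G_x\qquad\text{for }x\in[m,b].
\end{equation}
If $N$ is empty, this proves $s=\tilde s$. In Steps 2--4 we assume that it is not, so that $\max T_-<m<b$.

\emph{Step 2: removing the noise from $Z_1$.} Let $u\in C^1(M)$ vanish on $[a,m]$. Choose $\varphi$ vanishing on $[\ell(a),r(m)]$ with $G\varphi=u$. Then also $\tilde G\varphi=u$. On $[m,b]$ this follows from \eqref{top}, and on $[a,m]$ from $\tilde r(m)=r(m)$.

For every bounded Borel $f$, the number $\E[f(Z_0)u(X_1)]=\E[f(Z_0)\varphi(Z_1)]$ is therefore the same in both models. The pair $(Z_0,X_1)$ has the continuous density
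\[
q(z,y)=\int g(x,z)h(x)p(x,y)\,dx .
\]
We conclude that $q(z,y)=\tilde q(z,y)$ for all $z$ and all $y\in(m,b)$. Integrating in $z$ gives $h=\tilde h$ on $(m,b)$.

\emph{Step 3: $\max\tilde T_-\le m$.} In any model satisfying SE we have $h=H_+-H_-$, where
\[
H_\pm(y)=\int_{\{T_\pm>y\}}h(x)\bar p(x,y)\,dx .
\]
The function $H_\pm$ is locally Lipschitz away from $\max T_\pm$, because $T'_\pm$ vanishes only at $c_\pm$.

Let $y_*=\max T_-\in(a,b)$. Then $H_-(y_*)=0$. For $y$ slightly below $y_*$, we have $H_-(y)\ge C\Leb\{T_->y\}$ with $C>0$. Since $T_-'(c_-)=0$, it follows that $H_-(y)/(y_*-y)\to\infty$ as $y\uparrow y_*$. So $\max T_-$ is the only point of $(a,b)$ near which $h$ is not Lipschitz.

In our situation $\max T_-<m$, so $\tilde h=h$ is locally Lipschitz on $(m,b)$. This proves the claim.

\emph{Step 4: reading the windows.} By Step 3, in both models and for $y\in(m,b)$,
\[
q(z,y)=\int_{\{T_+>y\}}g(x,z)h(x)\bar p(x,y)\,dx .
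\]
Let $y\ne T_+(a),T_+(b)$. The set $T_+^{-1}(y)$ has at most two points, and they lie in $(a,b)\setminus\{c_+\}$. If $z$ is not an endpoint of their windows, then
\[
-\partial_yq(z,y)=\sum_{x\in T_+^{-1}(y)}\frac{h(x)\bar p(x,y)}{|T_+'(x)|}\,g(x,z)-\int_{\{T_+>y\}}g(x,z)h(x)\partial_y\bar p(x,y)\,dx .
\]
The integral is continuous in $z$, and the coefficients in the sum are positive.

When there are two preimages $x_1<x_2$, the first increases with $y$ and the second decreases. Thus $r(x_1)=\ell(x_2)$ for at most one value of $y$, which we discard. For the remaining $y$, the function $z\mapsto-\partial_yq(z,y)$ jumps upward exactly at the points $\ell(x_i)$ and downward exactly at the points $r(x_i)$. Pairing these in increasing order recovers the windows $W(x_i)$. Hence, for all but finitely many $y\in(m,b)$,
\[
\{W(x):T_+(x)=y\}=\{\tilde W(x):\tilde T_+(x)=y\}.
\]
Since $T_+(M)=[m,b]$, all but finitely many $x\in M$ occur on the left side. Comparing midpoints and using continuity, we obtain $s=\tilde s$.

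\emph{Step 5: conclusion.} In case (a), the equality $G_b=\tilde G_b$ shows that the two shapes agree, so $G=\tilde G$. In case (b), Lemma \ref{unpred} gives $\ker G=\cK\supset\ker\tilde G$. Each $G_x$ thus annihilates $\ker\tilde G$ and is carried by $\tilde W(x)$, so $G=\tilde G$ by Corollary \ref{cor}(ii).

In both cases, Corollary \ref{cor}(i) now shows that $\E[u(X_0)v(X_1)]$ is the same in the two models for all $u,v\in C^1(M)$. Hence $hp=\tilde h\tilde p$ almost everywhere. By continuity, $h=\tilde h$ and $P=\tilde P$.
\end{proof}

\section{A threshold for the dynamical noise}\label{S3}
Condition (b) is not an artefact of the proof. When it fails, two states on opposite sides of the fold can have the same conditional past and the same conditional future. Observational noise can then be moved from one to the other.

\begin{theorem}\label{sharp}
Let a model satisfy UM, OW and SE. Suppose that $T$ is $C^2$ with critical point $c$, that $\sigma$ is constant, and that the dynamical noise is uniform.
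\begin{enumerate}
\item[(i)] If $\sigma\le\max_{M}|T-c|$, no other model satisfying UM, OW and SE gives the same law to three consecutive observations.
\item[(ii)] If $\sigma>\max_{M}|T-c|$, there is a continuum of such models giving the same law to the whole process $(Z_n)$. They have the same chain, windows and conditional means $\E[Z_0\mid X_0=x]$, but pairwise different conditional variance functions.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $c_\pm=c$, and $c\in N$ exactly when $\sigma>\max_M|T-c|$. So (i) follows from Theorem \ref{main}(b).

For (ii), choose nondegenerate compact intervals $I_1\subset N$ and $I_2$, with $c$ in the interior of $I_1$ and with $I_2$ in the interior of $W(x)$ for every $x\in I_1$. Let $\chi$ be smooth, with $\chi(T(c))\ne0$ and $\chi=0$ on a half-line containing $T(M\setminus I_1)$. Then $e=(\chi\circ T)'$ is $C^1$, is supported in $I_1$, and is not identically zero. For every continuous $v$,
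\[
\int_M e(x)\,v(T(x))\,dx=\int_{T(a)}^{T(b)}\chi'(y)v(y)\,dy=0 .
\]
For bounded $f$, the function $Pf$ has the form $v\circ T$. Moreover $p(t,x)=1/(2\sigma)$ for all $t\in M$ and $x\in I_1$. Therefore
\begin{equation}\label{PeP}
P(e\,Pf)=0 .
\end{equation}

Take a smooth $\vartheta$ supported in $I_2$, with $\int\vartheta\,dz=\int z\vartheta\,dz=0$ and $\int z^2\vartheta\,dz=1$. Put
\[
\tilde g(x,z)=g(x,z)+\kappa\,e(x)\vartheta(z).
\]
For small $|\kappa|$ this defines a model satisfying UM, OW and SE. The conditional mean is unchanged, and the conditional variance changes by $\kappa e(x)$.

Write $g_z$ for multiplication by $g(\cdot,z)$. The density of $(Z_1,\dots,Z_n)$ is
\[
\int h\cdot\big(Pg_{z_1}Pg_{z_2}\cdots Pg_{z_n}P1\big)\,dx .
\]
By \eqref{PeP}, $P\tilde g_zP=Pg_zP$. We can thus replace the factors one at a time without changing the density.
\end{proof}

Case (ii) occurs, for instance, for $T(x)=\frac18-\frac14x^2$ and $\sigma=\frac78$ on $M=[-1,1]$. Here $N=(-\frac34,\frac34)$. The support of a stationary measure contains $N$, hence $F(0)=[-\frac34,1]$, hence $F(1)=[-1,\frac34]$, so it equals $M$.

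\begin{remark}\label{noninj}
In the setting of Theorem \ref{sharp}, whatever the value of $\sigma$, the operator $P$ annihilates $\sin(\pi x/\sigma)$. The operator $\cL$ annihilates $(\chi\circ T)'$ for smooth $\chi$ supported near $T(c)$. Neither operator is injective, even in case (i), where the model is identified.
\end{remark}

\section{Noises of arbitrary shape: five observations}\label{S4}
We now drop Assumption SE and use positivity instead of differentiation. We isolate a value of the hidden variable by means of extreme observations. This idea appears in \cite{DF} and, as separability, in nonnegative matrix factorization \cite{DS}. Here we must isolate $X_0$ across the fold, and without using $Z_0$.\\

{\bf Assumption SN.} We have $T_-(b)=a$ and, with $d=2\max\sigma$,
\[
a+2d\le c_\pm\le b-2d .
\]

The first condition says that $M$ is the dynamical core of the perturbed map. Nothing is required of the size of $s$.

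\subsection{Records of observations}
A \emph{path} is a sequence $(x_{-2},x_{-1},x_0,x_1)$ in $M$ with $x_{i+1}\in F(x_i)$. A \emph{record} is a family $z=(z_i)_{i\in\Lambda}$ with $\Lambda\subset\{-2,-1,0,1\}$. A path is \emph{compatible} with $z$ if $z_i\in W(x_i)$ for all $i\in\Lambda$. Let $S_j(z)$ be the compact set of $j$-th coordinates of compatible paths. We say that $z$ is \emph{possible} if it has a compatible path, and that it \emph{pins} $x$ at time $j$ if $S_j(z)=\{x\}$.

Both kernels are weakly continuous and $\mu$ has full support. Hence the support of the joint law of the four states and four observations is the compact set of compatible pairs. The possible records on $\Lambda$ thus form the support of the law of $(Z_i)_{i\in\Lambda}$.

For $j\notin\Lambda$, let $\Phi_j(z)$ be the set of $z_j$ such that $(z,z_j)$ is possible. Then
\[
\Phi_j(z)=\bigcup_{x\in S_j(z)}W(x).
\]
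We call $(z,z_j)$ \emph{extreme at time $j$} if $z_j$ is the maximum or the minimum of $\Phi_j(z)$. This notion depends only on the support of the law of the observations. Two facts hold in every model.
\begin{enumerate}
\item[(R1)] A record which is extreme at time $j$ pins $r^{-1}(z_j)$ at that time in the case of a maximum, and $\ell^{-1}(z_j)$ in the case of a minimum. This follows from the strict monotonicity of $r$ and $\ell$.
\item[(R2)] Let $z$ pin $x$ at time $0$. By compactness, there is $\omega(\delta)\to0$ as $\delta\to0$ such that $|x_0-x|\le\omega(\delta)$ for every path compatible with a record within $\delta$ of $z$. The event
\[
A_\delta(z)=\{|Z_i-z_i|<\delta\text{ for all }i\in\Lambda\}
\]
has positive probability, and on it $|X_0-x|\le\omega(\delta)$ almost surely.
\end{enumerate}

\begin{lemma}\label{pins}
Assume UM, OW and SN. Every $x\in M$ is pinned at time $0$ by a record of each of the following types:
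\begin{enumerate}
\item[(I)] a record on $\{0,1\}$ which is extreme at time $0$;
\item[(II)] a record on $\{-2,-1,0\}$ which is extreme at time $0$;
\item[(III)] a record on $\{-2,-1,1\}$ which is extreme at time $1$, and whose restriction to $\{-2,-1\}$ is extreme at time $-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(I) Take $z_1=r(T_+(x))$. This forces $x_1\ge T_+(x)$ and allows equality. So $S_0(z_1)$ contains $x$ and is contained in $\{T_+\ge T_+(x)\}$, an interval having $x$ as an endpoint. Take $z_0=\ell(x)$ if it is the left endpoint, and $z_0=r(x)$ otherwise.

For the other two types, SN gives $T_+(b)\le a+d$ and $\max T_-\ge b-d$. Therefore
\begin{equation}\label{ranges}
T_+([c_+,b])\supset[a+d,b],\qquad T_-([c_-,b])\supset[a,b-d].
\end{equation}
Let $t\in[a+d,b]$, and write $t=T_+(v)$ with $v\ge c_+$. The observation $z_{-2}=r(v)$ forces $x_{-2}\ge v$ and allows equality, so $\max S_{-1}(z_{-2})=t$. With $z_{-1}=r(t)$ we get a record which is extreme at time $-1$ and pins $t$ at that time. It satisfies $S_0(z_{-2},z_{-1})=F(t)$.

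Since $c_\pm\ge a+d$, \eqref{ranges} shows that every $x\ge a+d$ is the right endpoint of such an interval $F(t)$. It also shows that every $x\le b-d$ is the left endpoint of one. Taking $z_0=r(x)$ or $z_0=\ell(x)$ accordingly proves (II).

(III) Choose $t$ according to the following table, recalling that $F(t)$ has length at most $d$.
\[
\begin{array}{l|l|l|l}
\text{position of }x&\text{endpoint of }F(t)&F(t)\text{ lies in}&x\text{ is the only point of }F(t)\text{ where}\\\hline
{[a,a+d]}&\text{left}&[x,c_-]&T_-\text{ is minimal}\\
{[a+d,c_+]}&\text{right}&[a,x]&T_+\text{ is maximal}\\
{[c_+,b-d]}&\text{left}&[x,b]&T_+\text{ is maximal}\\
{[b-d,b]}&\text{right}&[c_-,x]&T_-\text{ is minimal}
\end{array}
\]
Take $z_1=\ell(T_-(x))$ in the first and last cases, and $z_1=r(T_+(x))$ in the other two. The resulting record is extreme at time $1$. It forces $x_1=T_-(x)$ or $x_1=T_+(x)$ respectively, and hence $x_0=x$.
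\end{proof}

\subsection{Main Result}
\begin{theorem}\label{rough}
Let two models satisfy UM and OW, and let the first also satisfy SN.
\begin{enumerate}
\item[(i)] If the laws of four consecutive observations have the same support, then the models have the same $M$, $T$, $\sigma$ and $s$.
\item[(ii)] If the laws of five consecutive observations are equal, then the models coincide.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The models have the same sets $\Phi_j$ and the same extreme records. Fix $x\in M$. Let $z$ be its record of type (III), with $t$ as in the proof of Lemma \ref{pins}.

By (R1), $(z_{-2},z_{-1})$ pins some point $\tilde t$ at time $-1$ in the second model. Since $z$ is extreme at time $1$, the set $\tilde S_0(z)$ consists either of the maximizers of $\tilde T_+$ on $\tilde F(\tilde t)$, or of the minimizers of $\tilde T_-$ on that interval. By unimodality, it is a single point or the pair of endpoints of $\tilde F(\tilde t)$.

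In the latter case, $\Phi_0(z)$ and $\Phi_0(z_{-2},z_{-1})$ would have the same maximum and the same minimum. In the first model these sets are $W(x)$ and $\bigcup_{y\in F(t)}W(y)$, so this is impossible. Hence $\tilde S_0(z)$ is a single point $\tilde x$. Then $\tilde W(\tilde x)=\Phi_0(z)=W(x)$, and so $\tilde x=x$.

We have shown that $M\subset\tilde M$ and that $s=\tilde s$ on $M$. Since $Y=\tilde Y$, we get $M=\tilde M$. By (R1), the records of types (I) and (II) also pin $x$ in the second model. For the record of type (II), the set $\Phi_1$ equals both $\bigcup_{y\in F(x)}W(y)$ and $\bigcup_{y\in\tilde F(x)}W(y)$. Hence $F(x)=\tilde F(x)$.

(ii) By the proof of (i), all three records pin $x$ in both models. For $z$ of type (III), the law of $Z_0$ given $A_\delta(z)$ is $\E[G_{X_0}\mid A_\delta(z)]$. By (R2) it converges weakly to $G_x$ as $\delta\to0$. Hence $G=\tilde G$.

Next, let $B$ be an event depending on $(Z_{-2},Z_{-1})$ and $C$ an event depending on $Z_1$. Put
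\[
\alpha_B(x)=\PP(B\mid X_0=x),\qquad\beta_C(x)=\PP(C\mid X_0=x).
\]
These have the forms $\cL f/h$ and $Pf$ with bounded $f$, so they are continuous on $(a,b)$. Given $X_0$, the variables $(Z_{-2},Z_{-1})$, $Z_0$ and $Z_1$ are independent. Let $z$ and $z'$ be the records of types (I) and (II) for $x\in(a,b)$. By (R2),
\[
\alpha_B(x)=\lim_{\delta\to0}\PP(B\mid A_\delta(z)),\qquad \beta_C(x)=\lim_{\delta\to0}\PP(C\mid A_\delta(z')).
\]
So $\alpha_B$ and $\beta_C$ are the same in both models.

Let $\mathcal U$ be the family of functions $\PP(A_\delta(z)\mid X_0=\cdot)$, for $\delta>0$ and $z$ of type (II). Let $\mathcal V$ be the corresponding family for type (I). Each of these functions is the product of $G1_{(z_0-\delta,z_0+\delta)}$ with some $\alpha_B$ or $\beta_C$, so it is the same in both models.

By (R2), each family contains nonnegative functions of positive integral which vanish almost everywhere outside an arbitrarily small neighbourhood of any given point. A continuous function orthogonal in $L^2(dx)$ to all of $\mathcal U$, or to all of $\mathcal V$, is therefore zero.

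For $u\in\mathcal U$ and $v\in\mathcal V$, the integral $\iint u(x)h(x)p(x,y)v(y)\,dx\,dy$ is the probability of an event depending on $(Z_{-2},\dots,Z_2)$. Hence
\[
\iint u(x)\,\big[h(x)p(x,y)-\tilde h(x)\tilde p(x,y)\big]\,v(y)\,dx\,dy=0 .
\]
For fixed $v\in\mathcal V$, the continuous function $hPv-\tilde h\tilde Pv$ is orthogonal to $\mathcal U$, so it vanishes. It follows that, for every bounded Borel $f$, the continuous function $\cL(fh)-\tilde{\cL}(f\tilde h)$ is orthogonal to $\mathcal V$, so it vanishes too. Thus $hp=\tilde h\tilde p$ almost everywhere, and $P=\tilde P$.
\end{proof}

\subsection{Application: recovering $s$ from one orbit}
Records of type (III) give an estimator of $s$ which uses no knowledge of the model. As in the noise reduction methods of Schreiber and Lalley \cite{Sc,La}, we group the times whose neighbouring observations are close. Write $j\sim i$ if $|Z_{j+k}-Z_{i+k}|\le\delta$ for $k=-2,-1,1$, and put
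\[
\hat s_{n,\delta}(x)=\min_{1\le i\le n}\ \max_{1\le j\le n,\ j\sim i}|Z_j-x| .
\]

\begin{proposition}
Under UM, OW and SN, almost surely
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{x\in M}|\hat s_{n,\delta}(x)-s(x)|=0 .
\]
\end{proposition}
\begin{proof}
The process $(X_n,Z_n)$ is ergodic, being a factor of the product of an ergodic chain with an i.i.d.\ sequence. Almost surely, for every $\delta$ and all large $n$, the blocks $(Z_{i-2},\dots,Z_{i+1})$ with $1\le i\le n$ are therefore $\delta$-dense in the set of possible records, for the maximum norm. The functions $s$ and $\hat s_{n,\delta}$ are $1$-Lipschitz, so it suffices to treat a fixed $x$.

For any $i$, we have $r(X_i)\ge r(x)$ or $\ell(X_i)\le\ell(x)$. So one endpoint of $W(X_i)$ is at distance at least $s(x)$ from $x$. Replacing $Z_i$ by this endpoint in the $i$-th block gives a possible record. Some block $j$ is within $\delta$ of it, and then $j\sim i$. Hence $\hat s_{n,\delta}(x)\ge s(x)-\delta$.

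Conversely, choose $i$ such that $(Z_{i-2},Z_{i-1},Z_{i+1})$ is within $\delta$ of the record of type (III) for $x$. By (R2), every $j\sim i$ has $|X_j-x|\le\omega(2\delta)$. Hence $\hat s_{n,\delta}(x)\le s(x)+2\omega(2\delta)$.
\end{proof}

\appendix
\section{An application to chaotic unimodal maps}
The leverage model of \cite{LLMSV,LMTV} is a small perturbation of a unimodal map. Its noise has a Gaussian density multiplied by a bump function. We check our assumptions for a general class of systems of this kind.

Let $T$ be $C^2$ on a compact interval $I$, with a single critical point $c$, at which $T''(c)<0$. Suppose that $T^2(c)<c<T(c)$ and $T^3(c)>T^2(c)$. Suppose also that the core $J=[T^2(c),T(c)]$ lies in the interior of $I$, and that $T$ is topologically transitive on $J$. Let the $\eta_n$ be i.i.d., with a bounded density which is continuous and positive on $(-1,1)$ and zero elsewhere.

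\begin{lemma}
If $\sigma>0$ has sufficiently small $C^2$ norm, then UM and SN hold on $M=[a,b]$, where $b=\max T_+$ and $a=T_-(b)$.
\end{lemma}
\begin{proof}
For small $\sigma$ the maps $T_\pm$ are unimodal. As $\|\sigma\|_{C^2}\to0$ we have
\[
c_\pm\to c,\qquad b\to T(c),\qquad a\to T^2(c),\qquad T_-(a)\to T^3(c).
\]
Thus $T_-(a)>a$, so $F(M)\subset M$, and SN holds. The conditions on $p$ are immediate. A stationary probability exists because $M$ is compact and $P$ preserves continuity.

Let $K$ be its support. Then $F(K)\subset K$. In particular $T(K)\subset K$, and $K$ contains a neighbourhood of each point of $T(K)$. For small $\sigma$ we have $T(M)\subset[a,T(c)]$ and $T([a,T(c)])=J$. So $K$ contains a neighbourhood of a point of $J$, and transitivity gives $J\subset K$. The interval $F(J)$ contains $J$ and $b$. The interval $F(F(J))$ therefore contains $a$ and $b$, and $K=M$.
\end{proof}

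Such a system may be observed through any noise satisfying OW. By Theorem \ref{rough}, the law of five consecutive observations then determines, among all models, the map and both noises on $M$. By ergodicity, so does almost every infinite sequence of observations.

\end{document}
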